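# Quantized Compressive K-Means Without Dithering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantized Compressive K-Means clusters a dataset from pooled 1-bit signatures of random projections. Its justification, like the later guarantees for this sketch, relies on a uniform random dithering that cancels the higher harmonics of the quantizer. We ask whether the dithering can be removed, and at what price.

We show that the Gaussian-kernel clustering objective can be recovered without bias from the undithered sketch, for every data distribution. In dimension $n$, the best unbiased linear decoder multiplies the second moment of the estimate by $(4/\pi^4+o(1))\log^2 n$. Over all estimators, the sketch size needed for accuracy $\epsilon$ grows from order $\epsilon^{-2}$ to order exactly $\epsilon^{-2}\min\{\log n,\log\log(1/\epsilon)\}^2$. Unbiased decoding also requires heavy-tailed frequencies. Their first moment must be infinite, and their critical moment is $2(1-\Theta)$, where $\Theta$ is the supremum of the real parts of the zeros of $\zeta(s)L(s,\chi_4)$.

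## 1 Introduction

Compressive clustering estimates $K$ centroids from a short vector of generalized moments of the data, called the sketch. In Compressive K-Means (CKM) [1], the sketch samples the characteristic function of the data distribution $\mathcal P$ at $m$ random frequencies $\omega_j\in\mathbb R^n$. A mixture of Diracs $\mathcal Q$ is then fitted to it, which approximately minimizes a Maximum Mean Discrepancy (MMD) $\gamma(\mathcal P,\mathcal Q)$.

Schellekens and Jacques [3] replaced the complex exponential by the square wave $\operatorname{sign}\cos(\cdot)$, which is easier to implement in a sensor. Their method, Quantized CKM (QCKM), is run with two bits in quadrature per frequency. Up to normalization, its sketch has entries

$$
z_j=\mathbb E_{x\sim\mathcal P}\,u(\omega_j^Tx+\xi_j),\qquad u(t):=\tfrac\pi4(\operatorname{sign}\cos t+\mathrm i\operatorname{sign}\sin t),\tag{1}
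$$

where the dithering values $\xi_j$ are uniform on $[0,2\pi]$. They proved that a sketch of this type still yields the CKM objective up to an additive constant, whatever $\mathcal P$ is.

The sensor must therefore add a calibrated, continuously distributed phase to each projection. This motivates our question: *can the same objective be recovered, for all distributions, when every $\xi_j$ is zero, and how much larger must the sketch be?*

Recovery turns out to be possible, by combining frequencies of many scales with signs given by the Möbius function. The price is very small but unbounded, and we determine it with matching upper and lower bounds.

**Outline:** Sec. 2 recalls the role of the dithering and lists the arithmetic results we use. Sec. 3 represents isotropic kernels with undithered square waves (Prop. 1). Sec. 4 specializes to the Gaussian kernel (Prop. 2) and defines an undithered clustering cost (Prop. 3). Sec. 5 proves optimality of the variance (Prop. 4), the sketch size (Prop. 5) and the frequency tails (Prop. 6). We conclude in Sec. 6.

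**Related work:** Statistical guarantees for CKM are given in [2]. The closest results to ours are [3] and its successors, which prove uniform kernel approximation [4] and excess risk bounds [5]. These works use a uniform dithering, as do the universal embeddings of [6]. Unquantized complex Fourier features [7] need none. Other quantized features, such as [8, 9], are obtained by quantizing a computed cosine. We know of no earlier distribution-free guarantee or lower bound for (1) with $\xi=0$.

Writing a sinusoid as a Möbius series of dilated sawtooth or square waves is classical [10, 11, 12]. So is the link between dilated functions and Dirichlet series [13, 14]. For the square wave, however, this series is only conditionally convergent, so sampling its terms gives infinite variance. Our contribution is to show that the terms cancel once the frequency is random, and to find exactly what remains. The necessity part of Prop. 6 adapts the Mellin transform argument of Nyman and Beurling [13]. Prop. 5 uses Le Cam's two-point method, in the spirit of [20].

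## 2 Background: Quantized Compressive K-Means (QCKM)

Throughout, $n\ge3$ and $0<\epsilon\le\epsilon_0$, where $\epsilon_0\le e^{-e}$ is a small absolute constant. The constants $C,c$ and those hidden in $\lesssim$ and $\asymp$ are absolute unless a subscript says otherwise.

We use the kernel $\kappa(x,y)=e^{-\|x-y\|^2/2}$ and write $\kappa(\mathcal P,\mathcal Q)=\iint\kappa\,d\mathcal P\,d\mathcal Q$, also for signed measures. The CKM objective is

$$
\gamma^2(\mathcal P,\mathcal Q)=\kappa(\mathcal P,\mathcal P)-2\kappa(\mathcal P,\mathcal Q)+\kappa(\mathcal Q,\mathcal Q).
$$

To minimize it over $\mathcal Q$, only the middle term must be read from the sketch.

Let $\mathbb O:=1+4\mathbb Z=\{1,-3,5,-7,\dots\}$, a set closed under multiplication. With $\operatorname{sign}0=0$,

$$
u(t)=\sum_{k\in\mathbb O}\frac{e^{\mathrm ikt}}{k},\tag{2}
$$

and the series, ordered by $|k|$, converges boundedly at every $t$. For $\omega\sim\mathcal N(0,I_n)$, the dithering removes all terms but the first:

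$$
\mathbb E\,u(\omega^Tx+\xi)\,e^{-\mathrm i(\omega^Ty+\xi)}=\kappa(x,y).\tag{3}
$$

If $\xi=0$, the left side becomes $\sum_{k\in\mathbb O}\kappa(kx,y)/k$. A cluster at $x$ then produces spurious ones at $-3x,5x,\dots$, however large $m$ is.

**Undithered decoders:** A *decoder* is a frequency distribution $\Lambda$ together with jointly measurable weights $h_y(\omega)\in\mathbb C$ of finite *energy* $\mathcal E:=\sup_y\mathbb E_\Lambda|h_y(\omega)|^2$. Its *bias* is

$$
\sup_{x,y\in\mathbb R^n}\big|\mathbb E_\Lambda\,u(\omega^Tx)h_y(\omega)-\kappa(x,y)\big|,
$$

and it is *exact* if the bias is zero. The weights in (3) have energy 1, and $|u|^2=\pi^2/8$ away from the jumps. Thus $\mathcal E$ is the factor by which the second moment of the estimate exceeds that of QCKM.

**Arithmetic tools:** Let $\mu$ be the Möbius function, and $\mu_a(k):=\mu(k)\mathbf 1_{k\equiv a\ (4)}$ for $a\in\{1,3\}$. Let $\chi=\chi_4$ be the non-principal character modulo 4, $L(s):=L(s,\chi)$, and

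$$
\Theta:=\sup\{\Re s:\ \zeta(s)L(s)=0\}\in[\tfrac12,1].
$$

We use the following known results.

- **(F1)** [15] If the reals $\lambda_k$ are $d$-separated, then $\frac1{2A}\int_{-A}^A|\sum_k a_ke^{\mathrm i\lambda_kX}|^2dX\lesssim(1+\frac1{dA})\sum_k|a_k|^2$.
- **(F2)** [16, Thm. 5] For $X\ge2$ and $X^{2/3}\le H\le X$, we have $|\sum_{X<k\le X+H}\mu_a(k)|\lesssim H\log^{-6}X$. The cited theorem allows any additive character, hence the congruence condition.
- **(F3)** With $D_{a,h}(j):=\frac1h\sum_{j<k\le j+h}\mu_a(k)$, we have $\lim_{h\to\infty}\limsup_{X\to\infty}\frac1X\sum_{X\le j\le2X}|D_{a,h}(j)|=0$. This follows from [17, Thm. 1], applied to $\mu\chi$ and $\mu\chi^2$, and the prime number theorem modulo 4.
- **(F4)** [18] We have $|L(1+\mathrm it)|^{-1}+|L'(1+\mathrm it)|\lesssim1+|t|$. Also, $\sum_{k\le X,\ k\text{ odd}}\mu(k)^2/k=\frac4{\pi^2}\log X+O(1)$.
- **(F5)** For every $\eta>0$, $|\sum_{k\le X}\mu_a(k)k^{\mathrm it}|\lesssim_\eta X^{\Theta+\eta}(1+|t|)^\eta$. This is Perron's formula combined with Littlewood's bounds on $1/\zeta$ and $1/L$ to the right of $\Theta$; see [19, Ch. XIV] for the argument.

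## 3 Sketching without dithering

Möbius inversion of (2) suggests the identity $e^{\mathrm it}=\sum_{k\in\mathbb O}\frac{\mu(|k|)}ku(kt)$. We therefore superpose dilated copies of the frequency distribution. Suppose this distribution lives on a shell of relative width $1/T$. The first $T$ or so copies are then disjoint and their costs add up, whereas later copies overlap and can cancel.

To quantify the cancellation, define for an interval $I$ and $A>0$

$$
S_I(X):=\sum_{k\in\mathbb O,\ |k|\in I}\frac{\mu(|k|)}k e^{-\mathrm iX/k},\qquad \|S_I\|_A^2:=\frac1{2A}\int_{-A}^A|S_I(X)|^2dX.
$$

For $T\ge2$, set $\mathcal I_v:=[e^{v-1/T},e^v]$ and

$$
M_T(v):=T\sup_{I\subset\mathcal I_v}\ \sup_{A>0}\|S_I\|_A .
$$

This is a step function that vanishes for $v<0$.

**Lemma 1.** *(i) We have $\|M_T\|_1\lesssim\log T$, and $\|M_T\|_1\le(4/\pi^2+o(1))\log T$ as $T\to\infty$.*

*(ii) For every $\eta>0$, $M_2(v)\lesssim_\eta e^{(\Theta-1+\eta)v}$.*

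*Proof.* (i) Each positive integer lies in $\mathcal I_v$ for a set of $v$ of length $1/T$. The triangle inequality and (F4) give

$$
\int_{-\infty}^{\log T}M_T\le\sum_{k\le T,\ k\text{ odd}}\frac{\mu(k)^2}k=\frac4{\pi^2}\log T+O(1).
$$

Now let $W:=e^v\ge T$ and $H:=W/T$. The window $\mathcal I_v$ has length at most $H$ and contains at most $2H$ integers, all at least $W/e$. The numbers $1/k$ are $W^{-2}$-separated, so (F1) yields

$$
T\|S_I\|_A\lesssim H^{-1/2}+(TW/A)^{1/2}.\tag{4}
$$

For small $A$ we use the cancellation in $\mu$ instead. Define

$$
B(v):=H^{-1}\max_{a,\ I\subset\mathcal I_v}\Big|\sum_{k\in I}\mu_a(k)\Big|\le2 .
$$

For $|X|\le A$, the function $r\mapsto Te^{\pm\mathrm iX/r}/r$ has supremum and total variation $\lesssim H^{-1}(1+A/(TW))$ on $\mathcal I_v$. Partial summation in each residue class gives

$$
T\|S_I\|_A\lesssim\big(1+A/(TW)\big)B(v).
$$

We use this bound when $A/(TW)\le B(v)^{-2/3}$, and (4) otherwise. Hence

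$$
M_T(v)\lesssim H^{-1/2}+B(v)^{1/3}.
$$

The first term has integral 2 over $v\ge\log T$. It remains to integrate the second.

If $v\ge4\log T$, then $H\ge W^{3/4}$. Bounding intervals shorter than $W^{2/3}$ trivially and longer ones by (F2) gives $B(v)\lesssim v^{-6}$. This range contributes $O(1)$.

The range $\log T\le v\le4\log T$ trivially contributes $O(\log T)$, which proves the first claim. For the second, note that $\sum_{k\in I}\mu_a(k)$ and $\sum_{j\in I}D_{a,h}(j)$ differ by at most $2h$, and that $1/H\le T/j$ for $j\in\mathcal I_v$. Therefore

$$
\int_{\log T}^{4\log T}B\le2h+\sum_a\sum_{T/e\le j\le T^4}\frac{|D_{a,h}(j)|}j .
$$

Split the sum dyadically, and let $T\to\infty$ and then $h\to\infty$. By (F3), the integral is $o(\log T)$. By Hölder's inequality, so is the integral of $B^{1/3}$ over this range.

(ii) We may assume $W\ge2$. For $A\ge W^2$, (4) gives the bound $O(W^{-1/2})$, which suffices because $\Theta\ge\frac12$.

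For $A<W^2$, put $r_0:=eA/W\le eW$ and $\varphi(r):=e^{\pm\mathrm ir}\mathbf 1_{(0,r_0]}(r)$. Let $\tilde\varphi(t):=\int_0^\infty\varphi(r)r^{-1/2+\mathrm it}dr$. Since $\varphi(X/k)=e^{\pm\mathrm iX/k}$ for $0<X\le A$ and $k\in I$, the Mellin–Plancherel formula gives

$$
\int_0^A\Big|\sum_{k\in I}\frac{\mu_a(k)}ke^{\pm\mathrm iX/k}\Big|^2dX\le\frac1{2\pi}\int_{\mathbb R}|\tilde\varphi(t)|^2\,\Big|\sum_{k\in I}\mu_a(k)k^{-1/2+\mathrm it}\Big|^2dt .
$$

For $|t|\le W^3$, the last sum is $\lesssim_\eta W^{\Theta-1/2+\eta}$ by (F5), and $\int|\tilde\varphi|^2=2\pi r_0$. For $|t|>W^3$, the sum is $O(W^{1/2})$, and integration by parts gives $|\tilde\varphi(t)|\le r_0^{1/2}(1+r_0)/|t|$. This second range contributes $O(r_0)$. The total is $\lesssim_\eta r_0W^{2\Theta-1+2\eta}$, and dividing by $A$ concludes. ∎

We now write frequencies as $\omega=e^v\theta$, with $\theta$ uniform on the unit sphere. A real profile $p\in L^1(\mathbb R)$ defines the isotropic kernel

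$$
\kappa_p(x,y):=\int p(v)\,\mathbb E_\theta\,e^{\mathrm ie^v\theta^T(x-y)}\,dv .
$$

**Proposition 1.** *Let $p$ be absolutely continuous with $p,p'\in L^1$, and let $T\ge2$. Define*

$$
w_y(v,\theta):=\sum_{k\in\mathbb O}\frac{\mu(|k|)}k\,p(v-\log|k|)\,e^{-\mathrm ie^v\theta^Ty/k},\tag{5}
$$

*and $\lambda:=\bar p*M_T$, where $\bar p(b):=|p(b)|+\int_b^{b+1/T}|p'|$. Then, for all $x,y,v$,*

$$
\mathbb E_\theta|w_y(v,\theta)|^2\le\lambda(v)^2\qquad\text{and}\qquad\int\mathbb E_\theta\,u(e^v\theta^Tx)\,w_y(v,\theta)\,dv=\kappa_p(x,y).\tag{6}
$$

*Consequently, if $v$ has density $\lambda/\|\lambda\|_1$ and $h_y:=\|\lambda\|_1w_y/\lambda$, then $\mathbb E\,u(\omega^Tx)h_y(\omega)=\kappa_p(x,y)$ and*

$$
\sup_y\big(\mathbb E|h_y|^2\big)^{1/2}\le\|\lambda\|_1=\big(\|p\|_1+\|p'\|_1/T\big)\|M_T\|_1 .\tag{7}
$$

*Proof.* For each $v$, the series (5) converges absolutely and uniformly in $\theta$, because $\sum_{j\in\mathbb Z}\sup_{[j,j+1]}|p|\le\|p\|_1+\|p'\|_1$. Let $w_y^{(\nu)}$ be its partial sum over $|k|\le\nu$, and put $X:=e^v\theta^Ty$. Inserting

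$$
p(t)=T\int_{t-1/T}^t\Big(p(b)+\int_b^tp'(b')\,db'\Big)db
$$

into this sum gives

$$
w^{(\nu)}_y=\int_{\mathbb R}\Big(p(b)\,TS_{I(b,b)}(X)+\int_b^{b+1/T}p'(b')\,TS_{I(b,b')}(X)\,db'\Big)db,
$$

where $I(b,b'):=[e^{v-b-1/T},e^{v-b'}]\cap[1,\nu]\subset\mathcal I_{v-b}$.

A coordinate of $\theta$ has density proportional to $(1-t^2)^{(n-3)/2}$, which is non-increasing in $|t|$. So the law of $X$ is a mixture of uniform laws on intervals $[-A,A]$, the case $y=0$ being the limit $A\to0$. Minkowski's inequality now gives $\mathbb E_\theta|w^{(\nu)}_y|^2\le\lambda(v)^2$. This proves the first part of (6). Since $\lambda\in L^1$ by Lemma 1, it also shows that $w_y^{(\nu)}\to w_y$ in $L^1(dv\,d\theta)$.

For $s>0$, let $u^s$ and $w_y^s$ be the series (2) and (5) with the $k$-th term multiplied by $|k|^{-s}$. Their coefficients are absolutely summable, so we may integrate their product term by term. Substituting $\omega=k\omega'$ in the $k$-th term of $w^s_y$ gives

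$$
\int\mathbb E_\theta\,u^s(e^v\theta^Tx)w_y^s\,dv=\sum_{k,l\in\mathbb O}\frac{\mu(|k|)\,\kappa_p(klx,y)}{kl\,|kl|^s}=\sum_{j\in\mathbb O}\frac{\kappa_p(jx,y)}{j|j|^s}\sum_{d\mid j,\ d>0}\mu(d)=\kappa_p(x,y).
$$

Here we used that, for each positive divisor $d$ of $j\in\mathbb O$, exactly one of $\pm d$ lies in $\mathbb O$, and so does its cofactor.

Finally, $u^s$ and $w^s_y$ are averages of the partial sums of (2) and (5) with weights $\nu^{-s}-(\nu+1)^{-s}$. As $s\downarrow0$, we thus have $u^s\to u$ boundedly and $w_y^s\to w_y$ in $L^1$. This proves the identity in (6), and (7) follows. ∎

The frequency distribution in Prop. 1 does not depend on $x$ or $y$, so one sketch serves all datasets and all candidate centroids. The sensor is that of QCKM with its phase offsets removed. Only the frequencies and the decoding weights change.

## 4 Undithered Quantized Compressive K-Means

We now apply Sec. 3 to the Gaussian kernel. Let $G(v):=\exp(-e^{2v}/2)$ be this kernel on a logarithmic scale, and

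$$
\Phi(t):=\int(-G')(v)e^{\mathrm itv}dv=2^{\mathrm it/2}\,\Gamma(1+\mathrm it/2).
$$

Since $|\Phi(t)|^2=\frac{\pi t/2}{\sinh(\pi t/2)}$, we have $e^{-|t|}\le|\Phi(t)|\lesssim e^{-|t|/2}$. Moreover, $\Phi'$ is bounded.

Gaussian frequencies lie on a shell of relative width $1/\sqrt n$. The decay of $\Phi$ lets us thicken this shell to width $1/\log(1/\epsilon)$ while changing the kernel by at most $\epsilon$. This leads to two decoders.

**Proposition 2.** *There are decoders with atomless $\Lambda$ such that:*

*(i) the bias is zero, $\mathcal E\lesssim\log^2n$, and $\mathcal E\le(4/\pi^4+o(1))\log^2n$ as $n\to\infty$;*

*(ii) the bias is at most $\epsilon$ and $\mathcal E\lesssim(\log\log(1/\epsilon))^2$, in every dimension.*

*Proof.* (i) We have $\kappa=\kappa_p$, where $p(v)\propto\exp(nv-e^{2v}/2)$ is the density of $\log\|g\|$ for $g\sim\mathcal N(0,I_n)$. Then $\|p'\|_1=\mathbb E\big|n-\|g\|^2\big|\le\sqrt{2n}$. Apply (7) and Lemma 1 with $T=2\sqrt n\log n$.

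(ii) Fix a real, even Schwartz function $\phi$ whose Fourier transform equals 1 on $[-1,1]$. Let $\phi_T:=T\phi(T\cdot)$ and $\tilde p:=p*\phi_T$. Then $\|\tilde p\|_1+\|\tilde p'\|_1/T\lesssim1$, so Prop. 1 represents $\kappa_{\tilde p}$ with energy $O(\log^2T)$.

We have $\kappa_{\tilde p}(x,x)=1$, and $\kappa_{\tilde p}(x,y)=(\phi_T*G)(\log\|x-y\|)$ for $x\ne y$. The error $\phi_T*G-G$ vanishes at infinity. The Fourier transform of its derivative is zero on $[-T,T]$ and $O(|\Phi|)$ elsewhere. By Fourier inversion,

$$
\|\phi_T*G-G\|_\infty\lesssim\int_{|t|\ge T}\frac{|\Phi(t)|}{|t|}dt\lesssim e^{-T/2}.
$$

It suffices to take $T=2\log(C/\epsilon)$. ∎

From now on, set

$$
\ell:=\min\{\log n,\ \log\log(1/\epsilon)\}\ge1,
$$

and choose a decoder with bias at most $\epsilon/4$ and energy $O(\ell^2)$. We acquire the undithered sketch $z_j=\mathbb E_{\mathcal P}\,u(\omega_j^Tx)$, with $\omega_1,\dots,\omega_m$ i.i.d. from $\Lambda$. The distribution $\mathcal P$ may be the empirical distribution of a dataset.

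The weights may be unbounded, so we use the standard median-of-means estimator. Split the indices into $J$ blocks of size $\lceil C\ell^2/\epsilon^2\rceil$. Let $\hat\kappa(\mathcal Q)$ be the median of the block averages of $\Re\big(z_j\,\mathbb E_{y\sim\mathcal Q}h_y(\omega_j)\big)$.

For centroids in a ball of radius $R$, fix an $\epsilon$-net of the ball with at most $(1+2R/\epsilon)^n$ points, and let $\bar y$ be the net point nearest to $y$. Our clustering cost is

$$
\operatorname{Cost}(\mathcal Q):=\kappa(\mathcal Q,\mathcal Q)-2\,\mathbb E_{y\sim\mathcal Q}\,\hat\kappa(\delta_{\bar y}).\tag{8}
$$

**Proposition 3.** *Let $\mathcal P$ be any distribution.*

*(i) For each $\mathcal Q$, we have $|\hat\kappa(\mathcal Q)-\kappa(\mathcal P,\mathcal Q)|\le\epsilon/2$ with probability at least $1-e^{-J/8}$.*

*(ii) With probability at least $1-(1+2R/\epsilon)^ne^{-J/8}$, all $\mathcal Q$ supported in the ball satisfy*

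$$
\big|\operatorname{Cost}(\mathcal Q)-\gamma^2(\mathcal P,\mathcal Q)+\kappa(\mathcal P,\mathcal P)\big|\le3\epsilon .
$$

*Proof.* Each summand has mean within $\epsilon/4$ of $\kappa(\mathcal P,\mathcal Q)$, and second moment at most $\pi^2\mathcal E/8$. By Chebyshev's inequality, each block average is $\epsilon/2$-accurate with probability at least $3/4$. Hoeffding's inequality for the number of inaccurate blocks gives (i). For (ii), take a union bound over the net and use that $y\mapsto\kappa(\mathcal P,\delta_y)$ is 1-Lipschitz. ∎

In particular, a minimizer of (8) over mixtures of $K$ Diracs in the ball is $6\epsilon$-optimal for the CKM objective, for all $K$ at once. No separation or mixture assumption on the data is needed.

## 5 Lower bounds to validate the decoders

The factor $\ell^2$ could be an artifact of our construction. To rule this out, we build a perturbation of the data that moves the objective about $\ell$ times more than it moves any undithered measurement. Below, $\|\sigma\|$ is the total variation norm of a signed measure.

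**Lemma 2.** *Let $2\le\nu\le T\le\sqrt n$. There is a real signed measure $\sigma$ on $\mathbb R^n$ with $\sigma(\mathbb R^n)=0$ and $\|\sigma\|\le e^{CT}$, such that*

$$
\sup_\omega\Big|\int u(\omega^Tx)\,d\sigma(x)\Big|\le1+C\frac{\nu^2}{T^2},\qquad\kappa(\sigma,\delta_0)\ge\Big(1-\frac{T^2}{12n}\Big)\frac4{\pi^2}\log\nu-C .
$$

*Proof.* We prescribe the sketch of $\sigma$, realize it by a signed mixture of Gaussians, and then evaluate $\kappa(\sigma,\delta_0)$.

*The prescribed sketch.* Let $b_k:=\mu(k)\chi(k)$ and $F(v):=\big(\frac{\sin(Tv/2)}{Tv/2}\big)^2$. Then $1-(Tv)^2/12\le F(v)\le\min\{1,4/(Tv)^2\}$. Set

$$
\psi(v):=\sum_{l\le\nu}b_lF(v-\log l)=\int\Psi(t)e^{-\mathrm itv}dt,\qquad\Psi(t):=\frac1T\Big(1-\frac{|t|}T\Big)_+\sum_{l\le\nu}b_l\,l^{\mathrm it}.
$$

The points $\log l$ are $1/\nu$-separated, so $\|\psi\|_\infty\le1+C\nu^2/T^2$.

*The measure.* By (2), the sketch of $\mathcal N(0,r^2I_n)$ at $\omega\neq0$ is $U(\log(r\|\omega\|))$, where

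$$
U(v):=\sum_{k\ge1}\frac{\chi(k)}kG(v+\log k)=\frac\pi4\,\mathbb E\operatorname{sign}\cos(e^vZ),\qquad Z\sim\mathcal N(0,1).
$$

The derivative $U'$ decays faster than every exponential. At $+\infty$ this follows from the series. At $-\infty$ it follows from $U'(v)=\frac\pi4\mathbb E[(\operatorname{sign}\cos(e^vZ)-1)(Z^2-1)]$. Hence $\int(-U')e^{sv}dv$ is entire in $s$. Computing it termwise for $\Re s>0$ and passing to $s=\mathrm it$ gives

$$
\int(-U')(v)e^{\mathrm itv}dv=L(1+\mathrm it)\Phi(t).\tag{9}
$$

Let $g\sim\mathcal N(0,I_n)$ and $v_0:=\mathbb E\log\|g\|$. Define

$$
\Sigma(t):=\frac{\Psi(t)}{L(1+\mathrm it)\Phi(t)},\qquad S(\tau):=\int\Sigma(t)e^{\mathrm it\tau}dt,\qquad\sigma:=\int S'(\tau)\,\mathcal N\big(0,e^{2(\tau-v_0)}I_n\big)\,d\tau .
$$

The function $S$ is real because $\Sigma(-t)=\overline{\Sigma(t)}$. The function $\Sigma$ is Lipschitz and supported in $[-T,T]$. By (F4) and the bounds on $\Phi$, it satisfies $|\Sigma|+|\Sigma'|\le e^{CT}$. Cauchy–Schwarz and Plancherel then give

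$$
\|\sigma\|\le\|S'\|_1\lesssim\|t\Sigma\|_2+\|(t\Sigma)'\|_2\le e^{CT}.
$$

Since $S$ vanishes at infinity, $\sigma(\mathbb R^n)=0$. In particular, the sketch of $\sigma$ vanishes at $\omega=0$. For $\|\omega\|=e^{v_0+v}$, integration by parts and (9) yield

$$
\int u(\omega^Tx)\,d\sigma=\int S(\tau)(-U')(v+\tau)\,d\tau=\psi(v).
$$

This proves the bound on the sketch.

*The objective.* The same calculation with $G$ in place of $U$ gives

$$
\int e^{\mathrm i\omega^Tx}d\sigma=\int\frac{\Psi(t)e^{-\mathrm itv}}{L(1+\mathrm it)}dt=\sum_{k\ge1}\frac{b_k}k\,\psi(v+\log k).
$$

For the last equality, expand $1/L(1+s+\mathrm it)$ with $s>0$ and let $s\downarrow0$. Dominated convergence applies because $\psi$ decays quadratically.

Now average over $\omega=g$. With $Y:=\log\|g\|-v_0$,

$$
\kappa(\sigma,\delta_0)=\sum_{l\le\nu}\sum_{k\ge1}\frac{b_kb_l}k\,\mathbb EF\big(Y+\log(k/l)\big),\qquad\mathbb EY^2=\frac14\sum_{j\ge0}\Big(\frac n2+j\Big)^{-2}\le\frac1n .
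$$

The terms with $k=l$ sum to at least $(1-\frac{T^2}{12n})\sum_{l\le\nu}b_l^2/l$, which (F4) evaluates. For $d\ne0$, since $T^2\le n$,

$$
\mathbb EF(Y+d)\le\mathbb P(|Y|>|d|/2)+\frac{16}{(Td)^2}\le\frac{20}{(Td)^2}.
$$

As $\sum_{k\ne l}\frac1{k\log^2(k/l)}\lesssim l$, the remaining terms total $O(\nu^2/T^2)=O(1)$. ∎

**Variance:** The constant in Prop. 2(i) cannot be improved by any choice of frequencies and weights.

**Proposition 4.** *The infimum of the energy over all exact decoders is $(4/\pi^4+o(1))\log^2n$ as $n\to\infty$.*

*Proof.* Apply Lemma 2 with $T=\sqrt n/\log n$ and $\nu=T/\log n$. For any exact decoder, Fubini's theorem gives

$$
\Big(\frac2{\pi^2}-o(1)\Big)\log n\le\kappa(\sigma,\delta_0)=\mathbb E_\Lambda\Big[h_0(\omega)\int u(\omega^Tx)\,d\sigma\Big]\le(1+o(1))\sqrt{\mathcal E}.
$$

Prop. 2(i) is the matching upper bound. ∎

Without dithering, the shape of the signature therefore matters. For the pair of triangle waves $\sum_{k\in\mathbb O}e^{\mathrm ikt}/k^2$, the Möbius series converges absolutely, and sampling its terms gives energy at most $(12/\pi^2)^2$ in every dimension.

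**Sketch size:** We next allow biased and nonlinear estimators. Since an additive constant in the objective is irrelevant, we only ask them to compare two candidates.

Let $m^*(n,\epsilon)$ be the least $m$ for which there are an atomless $\Lambda$ and an estimator with the following property. For all $\mathcal P,\mathcal Q,\mathcal Q'$, given $\mathcal Q$, $\mathcal Q'$, the i.i.d. frequencies $\Omega=(\omega_1,\dots,\omega_m)$ and the undithered sketch of $\mathcal P$, it returns $\gamma^2(\mathcal P,\mathcal Q)-\gamma^2(\mathcal P,\mathcal Q')$ within $\epsilon$ with probability at least $3/4$. Define $m^*_{\rm dith}(n,\epsilon)$ in the same way for the dithered sketch (1), with $\xi$ known to the estimator.

**Proposition 5.** *Uniformly in $n\ge3$ and $\epsilon\le\epsilon_0$,*

$$
m^*_{\rm dith}(n,\epsilon)\asymp\frac1{\epsilon^2},\qquad m^*(n,\epsilon)\asymp\frac{\min\{\log n,\ \log\log(1/\epsilon)\}^2}{\epsilon^2}.
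$$

*Proof.* The upper bounds follow from (3) with Chebyshev's inequality, and from Prop. 3(i). For the lower bounds, the difficulty is that the sketch is observed without noise. We create noise by placing half of the data at random remote locations. Consider first the undithered case.

*Two hypotheses.* There is a signed measure $\sigma$ of total mass zero with

$$
\|\sigma\|\le\epsilon^{-1/2},\qquad\sup_\omega\Big|\int u(\omega^Tx)\,d\sigma\Big|\le C,\qquad\kappa(\sigma,\delta_0)\ge2c\ell .
$$

If $\ell$ exceeds a large absolute constant, use Lemma 2 with $\nu=T=\min\{\sqrt n,c'\log(1/\epsilon)\}$ for a small constant $c'$. Otherwise take $\sigma=\delta_0-\mathcal N(0,I_n)$.

Fix $y$ so far away that $D:=\kappa(\sigma,\delta_0)-\kappa(\sigma,\delta_y)\ge c\ell$. The quantity to estimate will be

$$
\Delta(\mathcal P):=\gamma^2(\mathcal P,\delta_y)-\gamma^2(\mathcal P,\delta_0)=2\kappa(\mathcal P,\delta_0)-2\kappa(\mathcal P,\delta_y).
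$$

Let $x_{i,a}\sim\mathcal N(0,R_a^2I_n)$ be independent of each other and of $\Omega$, with radii $R_a$ chosen below. With $\beta:=2\epsilon/D$, set

$$
\Pi:=\frac13\sum_{i=1}^3\sum_{a\ge1}2^{-a}\delta_{x_{i,a}},\qquad\mathcal P_\pm:=\frac12\Pi+\frac12\Big(\frac{|\sigma|}{\|\sigma\|}\pm\beta\sigma\Big).
$$

These are probability measures, since $\beta\|\sigma\|\le1$ for small $\epsilon_0$. Moreover, $\Delta(\mathcal P_\pm)=\Delta_0\pm2\epsilon+\frac12\Delta(\Pi)$ for a deterministic $\Delta_0$.

If all $R_a$ are large, then $|\Delta(\Pi)|\le\epsilon$ with probability at least $0.99$. Comparing a valid estimate with $\Delta_0$ then identifies the sign with error probability at most $0.26$ under each hypothesis. The two laws of $(\Omega,z)$ are thus at total variation distance at least $0.48$.

*The noise.* Since $\Lambda$ is atomless, almost surely $\Omega l\ne0$ for all $l\in\mathbb Z^m\setminus\{0\}$. For such an $\Omega$ and $x\sim\mathcal N(0,R^2I_n)$,

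$$
\mathbb E_x\,e^{\mathrm il^T\Omega^Tx}=e^{-R^2\|\Omega l\|^2/2}\longrightarrow0\qquad(R\to\infty).
$$

By Weyl's criterion, $\Omega^Tx$ modulo $2\pi$ tends to the uniform law on the torus. The $2m$ bits of $x$ therefore tend in law to independent fair signs.

By dominated convergence in $\Omega$, we can choose $R_a$ so that the bits of $x_{i,a}$ are within expected total variation distance $2^{-a}/300$ of fair signs. Replacing all these bits by fair signs changes each law of $(\Omega,z)$ by at most $0.01$.

After this replacement, each sum $\sum_a\pm2^{-a}$ is uniform on $[-1,1]$. The $2m$ real coordinates of the sketch of $\frac12\Pi$ become i.i.d. and independent of $\Omega$. Their density $f$ is that of $\frac\pi{24}$ times a sum of three such uniform variables. It is a quadratic spline, positive inside its support and with a double zero at each end. Hence $\sqrt f$ is Lipschitz and compactly supported.

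*Comparison.* Given $\Omega$, the two modified laws are translates of $f^{\otimes2m}$, and their shifts differ by at most $C\beta$ in each coordinate. The squared Hellinger distance is subadditive over coordinates, so it is $O(m\beta^2)$. Therefore $0.46\lesssim\beta\sqrt m$, that is, $m\gtrsim\ell^2/\epsilon^2$.

With dithering, the same proof applies conditionally on $(\Omega,\xi)$ with $\sigma=\delta_0-\mathcal N(0,I_n)$, and gives $m\gtrsim\epsilon^{-2}$. ∎

**Frequency tails:** The decoder (5) uses arbitrarily large dilations. This too is unavoidable. In particular, Gaussian frequencies admit no exact decoder.

**Proposition 6.** *Every exact decoder has $\mathbb E_\Lambda\|\omega\|=\infty$. More precisely,*

$$
\sup\big\{\alpha\ge0:\ \text{some exact decoder has }\mathbb E_\Lambda\|\omega\|^\alpha<\infty\big\}=2(1-\Theta).
$$

*Proof.* The value $\alpha=0$ is attained by Prop. 2. Let $0<\alpha<2(1-\Theta)$, and apply Prop. 1 to the Gaussian profile with $T=2$. By Lemma 1(ii) and the decay of $\bar p$, we have $\int\lambda(v)(1+e^{\alpha v/2})dv<\infty$. Draw $v$ from the density $\lambda_\alpha\propto\lambda/(1+e^{\alpha v/2})$ and set $h_y:=w_y/\lambda_\alpha$. By (6), this decoder is exact, with finite energy and finite moment of order $\alpha$.

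Conversely, suppose an exact decoder has $\mathbb E\|\omega\|^\alpha<\infty$ for some $0<\alpha\le1$. We show that $\zeta L$ has no zero $s$ with $0<\Re s\le\alpha/2$. Let $\rho$ be the first coordinate of $\omega$. By Cauchy–Schwarz, $\mathbb E|h_y||\rho|^{\Re s}<\infty$, which justifies Fubini's theorem below. Direct integration gives, for $\Re s>0$,

$$
\int_0^\infty\frac{1-\operatorname{sign}\cos r}{r^{s+1}}dr=\frac2s\Big(\frac2\pi\Big)^sL(s),\qquad\int_0^\infty\frac{1-\operatorname{sign}\sin r}{r^{s+1}}dr=\frac{2(1-2^{1-s})}{s\,\pi^s}\zeta(s).
$$

Exactness at $y=0$ and $x\in\{0,\pm re_1\}$ implies

$$
\tfrac\pi4\,\mathbb E\big[h_0\,(1-\operatorname{sign}\cos(r|\rho|))\big]=1-e^{-r^2/2}.
$$

Integrate against $r^{-s-1}dr$. The left side becomes a multiple of $L(s)$, and the right side becomes $2^{-s/2}\Gamma(1-s/2)/s\ne0$. So $L(s)\ne0$.

Exactness at $y=te_1$ and $x=\pm re_1$ implies

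$$
\tfrac{\mathrm i\pi}4\,\mathbb E\big[h_y\operatorname{sign}(\rho)\operatorname{sign}\sin(r|\rho|)\big]=e^{-(r^2+t^2)/2}\sinh(rt).
$$

Letting $r\downarrow0$ shows that $\mathbb E[h_y\operatorname{sign}\rho]=0$, so we may replace $\operatorname{sign}\sin$ by $\operatorname{sign}\sin-1$. If $\zeta(s)=0$, the same integration gives

$$
\int_0^\infty e^{-r^2/2}\sinh(rt)\,r^{-s-1}dr=0\qquad\text{for all }t.
$$

But the derivative of this integral at $t=0$ is $2^{-(s+1)/2}\Gamma(\frac{1-s}2)\ne0$. So $\zeta(s)\ne0$.

The functional equations of $\zeta$ and $L$ now give $\Theta\le1-\alpha/2$. Finally, $\alpha=1$ is impossible because $\zeta$ has zeros of real part $\frac12$. ∎

Thus all moments of order below 1 are attainable if and only if the Riemann hypothesis holds for $\zeta$ and $L$. The zero-free half-plane $\Re s>7/8$ of the recent preprint [21] would give all moments below $1/4$. The announced proof of the Riemann hypothesis for Dirichlet $L$-functions, reported in [22], would give all moments below 1. None of our proofs uses either claim.

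## 6 Conclusion

The dithering of QCKM can be removed for all data distributions by *i)* spreading the frequencies over many scales, and *ii)* decoding with a Möbius sum in place of the first harmonic. For estimating the CKM objective, the dithering saves a factor of order $\min\{\log n,\log\log(1/\epsilon)\}^2$ in sketch size. It also makes unbiased decoding possible with light-tailed frequencies.

As in [3], our guarantees concern the MMD objective, not the convergence of a greedy solver. We have not tested the decoders numerically. The lower bound on the sketch size is a worst case over distributions with unbounded support, and it assumes i.i.d. frequencies with an atomless law. It remains open whether structured frequencies can do better, and how the price decreases when the dithering takes finitely many values.
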